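# Stability of the Regularized Leading Eigenspace on the Grassmann Manifold: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized projection matrix approximation adds an entrywise penalty to the trace objective of spectral clustering. The main theorem of Liang and Zhai states that, under an explicit eigengap condition, the leading spectral projector continues to a locally unique, continuously differentiable branch of nondegenerate minimizers. We derive this theorem from one elementary inequality for projection matrices. The inequality gives the error bound, the uniqueness and the positivity of the Riemannian Hessian, without computing the Hessian. The proof covers the entire stated range of the regularization parameter and does not need the upper bound on the second derivative of the penalty.

## I. Introduction

Spectral methods for community detection summarize a symmetric affinity matrix $A\in\mathbb R^{n\times n}$ by the projector $X_0$ onto its leading $K$ eigenvectors. To favor projectors with additional structure, such as sparsity, Liang and Zhai [1] minimize

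$$
F_\lambda(X)=-2\langle A,X\rangle+\lambda R(X),\qquad R(X)=\sum_{i,j}g(X_{ij}),
$$

with $\lambda\ge0$, over the Grassmann manifold

$$
\mathcal P_K=\{X\in\mathbb R^{n\times n}: X=X^\top=X^2,\ \operatorname{tr}X=K\}.
$$

Their main result [1, Theorem 2] concerns penalties $g\in C^2(\mathbb R)$ with $0\le g''\le\ell$ and $|g'|\le M$. Let $\eta_K>0$ be the $K$-th eigengap of $A$, and suppose that

$$
\lambda(\ell+2Mn)<2\eta_K. \tag{1}
$$

The theorem asserts that there is a unique critical point $X_\star(\lambda)$ near $X_0$. This point depends on $\lambda$ in a $C^1$ manner, lies within $C\lambda/\eta_K$ of $X_0$, and has a positive definite Riemannian Hessian.

The proof in [1] computes the tangent projection, the second fundamental form and the Riemannian Hessian. It then inverts the linearized critical-point equation and estimates the perturbation of the Hessian. The implicit function theorem is applied only at $\lambda=0$, and the Hessian is estimated at $X_0$ rather than at $X_\star(\lambda)$. As written, that argument therefore gives the conclusions for sufficiently small $\lambda$, and not on the whole interval (1).

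We start instead from a global minimizer, which exists by compactness, and apply one inequality twice. Applied to $A$, it places the minimizer in the open unit ball about $X_0$. Applied to the gradient, it shows that every critical point in this ball is a global minimizer with quadratic growth.

This paper makes two contributions:

- We give a short, complete proof of the stability theorem. Beyond basic calculus, it uses only the spectral theorem and, for the $C^1$ dependence, the implicit function theorem.
- The same proof weakens (1) to $\lambda Mn<\eta_K$, gives $C=Mn$, and makes "near $X_0$" precise by a ball that does not depend on $\lambda$.

### A. Related works

We know of no proof of the stability theorem other than that of [1], but its ingredients have close precedents. The unperturbed case of Lemma 2 below is the curvature lemma of Vu, Cho, Lei and Rohe [2, Lemma 3.1], restricted to projectors. Our error bound follows their way of using it.

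Two approaches to global optimality are particularly close. Fisher and Garber [3, Theorem 1 and Lemma 3] minimize a convex function over the convex hull of $\mathcal P_K$. They show that an eigengap of the gradient at a minimizer implies exactness of the relaxation and quadratic growth. Together with Weyl's inequality, this gives another route to the growth estimate (8) below. Tang, Khoo, Lai and Lim [4, Theorem 4.3] treat quadratic perturbations of a linear objective. They also start from a global minimizer and absorb the derivative of the perturbation into the linear term. They then identify the minimizer using Weyl's inequality and a bound on the Hessian of the perturbation. Both arguments concern minimizers, so a further argument would be needed to exclude other critical points near $X_0$. Lemma 2 treats minimizers and other critical points in the same step, without a relaxation, Weyl's inequality or a Hessian bound.

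The devices in its proof are classical. Reflections through invariant subspaces appear in the double-angle theorems of Davis and Kahan [5]; see also [6], [7]. Reading the signs of eigenvalues from a Lyapunov inequality is the idea behind the inertia theorems [8]. Our contribution is the short derivation of the full stability theorem from these ideas.

## II. Setting and Penalties

In this section, we fix notation and record the properties of the penalty that the proof uses. Let $1\le K<n$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Critical points and Hessians refer to the restriction of $F_\lambda$ to the compact manifold $\mathcal P_K$, with the Frobenius metric.

Let $g\in C^2(\mathbb R)$ be convex with $|g'|\le M$, and let $\lambda\ge0$. For symmetric $X$, define the symmetric matrix

$$
B_\lambda(X):=-\tfrac12\nabla F_\lambda(X)=A-\tfrac\lambda2\nabla R(X),\qquad \nabla R(X)=\bigl(g'(X_{ij})\bigr)_{i,j}.
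$$

Since $\|\nabla R\|_2\le\|\nabla R\|_{\rm F}\le Mn$ everywhere,

$$
|R(X)-R(Y)|\le Mn\|X-Y\|_{\rm F},\qquad 2\|B_\lambda(X)-A\|_2\le\lambda Mn. \tag{2}
$$

Since $F_\lambda$ is convex on the space of symmetric matrices,

$$
F_\lambda(Y)-F_\lambda(X)\ge2\langle B_\lambda(X),X-Y\rangle. \tag{3}
$$

## III. Quadratic Growth and Stability Properties

Throughout, $A=A^\top$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ with $\eta_K=\lambda_K-\lambda_{K+1}>0$, and $X_0$ projects onto its leading $K$-dimensional eigenspace. We begin with the first-order condition, continue with the key inequality, and then deduce the theorem.

### A. First-Order Condition

The following fact is standard (see [1, Theorem 1] or [9, Section 2.1]). We include its proof for completeness.

**Lemma 1** (Commutation at a critical point). *If $X\in\mathcal P_K$ is a critical point of $F_\lambda$, then $X$ commutes with $B_\lambda(X)$.*

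*Proof.* Put $B=B_\lambda(X)$ and $\Omega=BX-XB$. As $\Omega$ is skew-symmetric, the curve $e^{t\Omega}Xe^{-t\Omega}$ lies in $\mathcal P_K$. Differentiating $F_\lambda$ along it at $t=0$ gives $0=-2\langle B,\Omega X-X\Omega\rangle=-2\|\Omega\|_{\rm F}^2$. ∎

### B. Growth Condition

A projector that commutes with $B$ may select any $K$ eigenvectors of $B$. The next lemma shows that, near $X_0$, it must select the leading ones.

**Lemma 2** (Growth at a commuting projector). *Let $B$ be symmetric with $\gamma:=\eta_K-2\|B-A\|_2>0$. Suppose that $X\in\mathcal P_K$ commutes with $B$ and $\|X-X_0\|_{\rm F}<1$. Then*

$$
2\langle B,X-Y\rangle\ge\gamma\|X-Y\|_{\rm F}^2\qquad\text{for all }Y\in\mathcal P_K. \tag{4}
$$

*Proof.* Since $\operatorname{tr}(X-Y)=0$, we may subtract the same multiple of $I$ from $A$ and $B$ and assume $\lambda_K=-\lambda_{K+1}=\eta_K/2$. Let $J=2X_0-I$, an orthogonal matrix. Then $JA$ is symmetric with eigenvalues $|\lambda_i|\ge\eta_K/2$.

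Choose an orthonormal basis with $Bu_i=\mu_iu_i$ and $X=\sum_{i\le K}u_iu_i^\top$. No ordering of the $\mu_i$ is assumed. For every $i$,

$$
\mu_i\,u_i^\top Ju_i=u_i^\top JAu_i+u_i^\top J(B-A)u_i\ge\gamma/2. \tag{5}
$$

For $Y\in\mathcal P_K$, put $y_i=u_i^\top Yu_i\in[0,1]$. From $\|X-Y\|_{\rm F}^2=2K-2\langle X,Y\rangle$ and $\sum_iy_i=K$, we get

$$
\tfrac12\|X-Y\|_{\rm F}^2=\sum_{i\le K}(1-y_i)=\sum_{i>K}y_i. \tag{6}
$$

First take $Y=X_0$. Both sums in (6) are then less than $1/2$, so $u_i^\top Ju_i=2y_i-1$ lies in $(0,1]$ for $i\le K$ and in $[-1,0)$ for $i>K$. By (5), $\mu_i\ge\gamma/2$ for $i\le K$ and $\mu_i\le-\gamma/2$ for $i>K$. For arbitrary $Y\in\mathcal P_K$, inserting these bounds and (6) into

$$
2\langle B,X-Y\rangle=2\sum_{i\le K}\mu_i(1-y_i)-2\sum_{i>K}\mu_iy_i \tag{7}
$$

gives (4). ∎

### C. Stability and Global Landscape

Condition (1) implies $\lambda Mn<\eta_K$. The following theorem therefore contains all four assertions of [1, Theorem 2], with the same numbering. (The statement in [1] also introduces a constant $c$, which occurs in neither its condition nor its conclusions.)

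**Theorem 1** (Stability of the leading eigenspace). *Let $g\in C^2(\mathbb R)$ satisfy $g''\ge0$ and $|g'|\le M$. On the interval $\Lambda=\{\lambda\ge0:\lambda Mn<\eta_K\}$, the following statements hold.*

1. *$F_\lambda$ has exactly one critical point $X_\star(\lambda)$ in the ball $\mathcal U=\{X\in\mathcal P_K:\|X-X_0\|_{\rm F}<1\}$.*
2. *The map $\lambda\mapsto X_\star(\lambda)$ is $C^1$ on $\Lambda$, and $X_\star(0)=X_0$.*
3. *$\|X_\star(\lambda)-X_0\|_{\rm F}\le Mn\,\lambda/\eta_K$.*
4. *$\operatorname{Hess}F_\lambda(X_\star(\lambda))\succeq2(\eta_K-\lambda Mn)\,\mathrm{Id}\succ0$. Moreover, $X_\star(\lambda)$ is a strict global minimizer: for all $Y\in\mathcal P_K$,*

$$
F_\lambda(Y)-F_\lambda(X_\star(\lambda))\ge(\eta_K-\lambda Mn)\|Y-X_\star(\lambda)\|_{\rm F}^2. \tag{8}
$$

*Proof.* Fix $\lambda\in\Lambda$, and let $X_\star$ minimize $F_\lambda$ on the compact manifold $\mathcal P_K$. Lemma 2 with $(B,X)=(A,X_0)$, the inequality $F_\lambda(X_\star)\le F_\lambda(X_0)$, and (2) give

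$$
\eta_K\|X_\star-X_0\|_{\rm F}^2\le2\langle A,X_0-X_\star\rangle\le\lambda\bigl(R(X_0)-R(X_\star)\bigr)\le\lambda Mn\|X_\star-X_0\|_{\rm F}.
$$

Thus $X_\star$ satisfies assertion 3. In particular, it is a critical point in $\mathcal U$.

Now let $X$ be any critical point in $\mathcal U$. By Lemma 1 and (2), Lemma 2 applies with $B=B_\lambda(X)$. Combined with (3), it yields

$$
F_\lambda(Y)-F_\lambda(X)\ge(\eta_K-\lambda Mn)\|Y-X\|_{\rm F}^2\qquad\text{for all }Y\in\mathcal P_K.
$$

For $Y=X_\star$ the left side is nonpositive, so $X=X_\star$. This proves assertion 1 and (8).

In (8), let $Y=Y(t)$ be the geodesic with $Y(0)=X_\star$ and $\dot Y(0)=\Xi$. Dividing by $t^2/2$ and letting $t\to0$ gives

$$
\langle\operatorname{Hess}F_\lambda(X_\star)[\Xi],\Xi\rangle\ge2(\eta_K-\lambda Mn)\|\Xi\|_{\rm F}^2,
$$

which completes assertion 4.

Finally, fix $\bar\lambda\in\Lambda$ and a smooth chart around $X_\star(\bar\lambda)$. In this chart, the gradient of $F_\lambda$ is jointly $C^1$ in the point and in $\lambda$. At $(X_\star(\bar\lambda),\bar\lambda)$, its Jacobian with respect to the point is the matrix of the Hessian form, which is invertible by assertion 4. The implicit function theorem gives a $C^1$ curve of critical points through $X_\star(\bar\lambda)$, parametrized by $\lambda$. For $\lambda\in\Lambda$ near $\bar\lambda$, this curve stays in the open set $\mathcal U$, so it equals $X_\star(\lambda)$ by assertion 1. Since assertion 3 gives $X_\star(0)=X_0$, assertion 2 follows. ∎

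**Remark.** Assertions 1 and 3 and inequality (8) use only that $g$ is convex and $C^1$ with $|g'|\le M$. They therefore apply to the Huber penalty used in the experiments of [1], which is not $C^2$. The condition is then $\lambda n<\eta_K$, whatever the Huber threshold.

**Remark.** The bound $\ell$ can replace convexity. Suppose that $|g'|\le M$, $|g''|\le\ell$, and $\lambda\in\mathbb R$ satisfies $|\lambda|(\ell+2Mn)<2\eta_K$. By Taylor's theorem, (3) holds with $\frac12|\lambda|\ell\|X-Y\|_{\rm F}^2$ subtracted on the right. The same proof gives all four assertions, with $|\lambda|$ in assertion 3 and with $\eta_K-|\lambda|(Mn+\ell/2)$ in place of $\eta_K-\lambda Mn$.

We close with a consequence that is not needed for the theorem: under the original condition (1), there is no other local minimizer anywhere on $\mathcal P_K$. The proof is a local version of the comparison in [4, Theorem 4.3]. It uses Weyl's inequality, which states that corresponding ordered eigenvalues of symmetric matrices $A$ and $B$ differ by at most $\|B-A\|_2$.

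**Corollary 1** (No spurious local minimizers). *In the setting of Theorem 1, assume also $g''\le\ell$ and (1). Then the Riemannian Hessian has a negative eigenvalue at every critical point $X\ne X_\star(\lambda)$.*

*Proof.* Put $B=B_\lambda(X)$. By Lemma 1, we can choose $u_i,\mu_i$ as in the proof of Lemma 2, and the identities (6) and (7) remain valid. Let $a=\min_{i\le K}\mu_i$ and $b=\max_{i>K}\mu_i$, attained at basis vectors $u$ and $v$. If $a\ge b$, then (3), (6) and (7) make $X$ a global minimizer, contrary to (8).

Hence $a<b$. At least $K+1$ eigenvalues of $B$ are then $\ge a$, and at least $n-K+1$ are $\le b$. So $[a,b]$ contains the $K$-th and $(K+1)$-th largest eigenvalues of $B$. Weyl's inequality, (2) and (1) give

$$
b-a\ge\eta_K-\lambda Mn>\lambda\ell/2.
$$

Set $w=u\cos t+v\sin t$ and $X(t)=X-uu^\top+ww^\top\in\mathcal P_K$. Since $g''\le\ell$,

$$
F_\lambda(X(t))-F_\lambda(X)\le2\langle B,X-X(t)\rangle+\tfrac{\lambda\ell}2\|X(t)-X\|_{\rm F}^2=\bigl(\lambda\ell-2(b-a)\bigr)\sin^2t.
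$$

The coefficient is negative and $X$ is critical, so the Hessian form is negative in the direction $\dot X(0)$. ∎

## IV. Conclusion

In this paper, we derived the stability theorem of Liang and Zhai from one growth inequality at a commuting projector. The inequality supplies the error bound, uniqueness in a fixed ball, and nondegeneracy on the whole interval $\lambda Mn<\eta_K$. The implicit function theorem is needed only for the differentiability of a branch that is already known to exist.
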